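\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\proj}{Proj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{Sharp Passivity Thresholds for Nonlinear Networks on Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study nonlinear single-input single-output agents without feedthrough that are coupled over a digraph by dynamic edge controllers. Each component has a radially unbounded storage function and is known only through its passivity indices. Let $\varepsilon>0$ and $\alpha>0$ be the output passivity indices of the agents and of the controllers. Yue and Zelazo showed that, on a balanced digraph with a globally reachable node, the outputs vanish if $\alpha\varepsilon$ is at least the maximal out-degree. We determine the exact requirement on every digraph: all networks with these indices are stabilized, or equivalently all reach output agreement, if and only if $\alpha\varepsilon$ exceeds a geometric invariant $\kappa$ of the digraph. This invariant is at most a quarter of the spectral radius, with equality for out-regular digraphs, and a scalar nonlinear eigenvalue determines it up to the sharp factor $4/3$. On sparse digraphs it is much smaller. We compute its exact supremum over digraphs whose underlying graph has maximal degree $\Delta$ and an orientation with out-degrees at most $d\le\Delta/2$. The supremum is of order $(d^2\Delta)^{1/3}$, so forests and planar graphs need only $\alpha\varepsilon$ of order $\Delta^{1/3}$. The exact criterion also covers heterogeneous indices, passivity-short agents and input strictly passive controllers.
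\end{abstract}

\end{frontmatter}

\section{Introduction}

Passivity lets one certify a multi-agent system from a few numbers per component. On an undirected graph the certificate is especially simple, because the interconnection neither creates nor absorbs power \citep{arcak2007,burger2014}. On a digraph, an edge controller acts on only one of the two agents that it compares. The interconnection can then inject power, which the components must dissipate. How much dissipation does a given digraph require?

The closest earlier result is Theorem~1 of \citet{yue2025a}. It concerns output strictly passive agents and controllers with smallest indices $\varepsilon$ and $\alpha$, on a balanced digraph with a globally reachable node. For agent states that are asymptotically reachable from the origin, it states that the outputs converge to zero if
\begin{equation}\label{eq:YZ}
\alpha\varepsilon\ \ge\ \max(D_o),
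\end{equation}
where $\max(D_o)$ is the maximal out-degree. The authors note that the bound may not be tight. A sequel \citep{yue2025b} treats unbalanced digraphs through a storage function for the whole group of agents. It gives explicit sufficient conditions for integrator-like agents and poses the problem of finding a necessary and sufficient passivity condition for output agreement. Other index-based conditions assume linear static coupling \citep{chopra2006,li2019}, or memoryless coupling on undirected graphs \citep{su2026}.

There is also a general theory. The criterion of \citet{moylan1978} searches for a weighted sum of storage functions and leads to a matrix inequality; see also \citet{arcak2008}. Scaled tests of this kind are known to be lossless against structured time-varying operators \citep{megretski1993,shamma1994}, and converse passivity theorems are available for a single feedback loop \citep{khong2018}. \citet{peng2026} recently proposed the worst case over all systems that share given indices as the benchmark for a distributed certificate. None of these results says how this worst case depends on the digraph.

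This paper determines that dependence. Throughout, the agents have no feedthrough and the storage functions are radially unbounded. Our contributions are the following.

First, Theorem~\ref{thm:exact} gives a condition on the digraph and the indices that is necessary and sufficient for stabilization of all networks with those indices, and also for their output agreement. When it fails, we construct smooth time-invariant components of order at most three whose outputs disagree periodically. For output strictly passive components with common indices, the condition replaces \eqref{eq:YZ} by $\alpha\varepsilon>\kappa(\G)$, where $\kappa(\G)\le\max(D_o)/4$.

Second, again for output strictly passive components, Theorem~\ref{thm:scalar} locates $\kappa$ up to the sharp factor $4/3$ by a scalar nonlinear eigenvalue. It also shows that linear second-order components can already destroy agreement when $\alpha\varepsilon\le\kappa/6$.

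Third, Theorem~\ref{thm:sparse} gives the exact worst case of $\kappa$ over sparse digraphs. On bidirected trees of maximal degree $\Delta$, condition \eqref{eq:YZ} asks for $\alpha\varepsilon\ge\Delta$ and the spectral test of Corollary~\ref{cor:spectral} asks for order $\Delta^{1/2}$. The true worst-case requirement is asymptotic to $\frac9{16}(4\Delta)^{1/3}$.

The sufficiency half of Theorem~\ref{thm:exact} is a geometric form of the classical dissipativity argument. Its necessity half borrows from the lossless S-procedure the idea of replacing a rank-one certificate by a Gram matrix of signals. What we add is the elimination of the edge variables, the finite-dimensional time-invariant counterexamples, which exist also at the threshold, and the evaluation of the threshold in graph terms.

Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:edge} analyzes one directed edge. The main results are in Section~\ref{sec:main}. Section~\ref{sec:case} revisits the example of \citet{yue2025a}, and Section~\ref{sec:conclusion} concludes.

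\paragraph*{Notations}
A digraph $\G=(\V,\E)$ has $n\ge2$ nodes and no self-loops or parallel edges. The edges leaving node $i$ form the set $\E_i$. We call $\G$ \emph{bidirected} if $(i,j)\in\E$ implies $(j,i)\in\E$; such a digraph is balanced. The \emph{underlying graph} of $\G$ is the simple graph in which $i$ and $j$ are adjacent if $(i,j)$ or $(j,i)$ lies in $\E$. The all-ones vector is $\one$, and $S=\operatorname{span}(\one)$. The spectral radius of a matrix is $\rho(\cdot)$. We use the following standard fact \citep[Section~8.3]{horn2012}: if $M$ is entrywise nonnegative and $M\xi\ge c\,\xi$ for some nonzero $\xi\ge0$, then $\rho(M)\ge c$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Network systems and passivity}

Node $i$ carries an agent and edge $k$ carries a controller, both with scalar input and output:
\begin{equation}\label{eq:model}
\Sigma_i:\begin{cases}\dot x_i=f_i(x_i,u_i),\\ y_i=h_i(x_i),\end{cases}
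\qquad
\Pi_k:\begin{cases}\dot\eta_k=\phi_k(\eta_k,\zeta_k),\\ \mu_k=\psi_k(\eta_k,\zeta_k).\end{cases}
\end{equation}
The maps $f_i,h_i$ are continuously differentiable and $\phi_k,\psi_k$ are locally Lipschitz. Memoryless controllers are allowed. The interconnection is that of \citet{yue2025a}:
\begin{equation}\label{eq:coupling}
\zeta_k=y_i-y_j\quad\text{for }k=(i,j),\qquad u_i=-\sum_{k\in\E_i}\mu_k .
\end{equation}

\begin{definition}\label{def:adm}
Fix indices $\varepsilon_i\in\R$, $\alpha_k>0$ and $0\le\gamma_k<1/(4\alpha_k)$. A network \eqref{eq:model}--\eqref{eq:coupling} is \emph{admissible} if there are continuously differentiable, nonnegative, radially unbounded storage functions $Q_i(x_i)$ and $W_k(\eta_k)$ that vanish at the origin and satisfy, for all states and inputs,
\begin{equation}\label{eq:diss}
\dot Q_i\le u_iy_i-\varepsilon_iy_i^2,\qquad
\dot W_k\le\zeta_k\mu_k-\alpha_k\mu_k^2-\gamma_k\zeta_k^2 .
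\end{equation}
\end{definition}

We refer to $\varepsilon_i>0$, $\gamma_k=0$ as the \emph{output strictly passive case}. It is the setting of \eqref{eq:YZ}, whose proof also takes the storage functions to be radially unbounded. With $\sigma_k=\sqrt{1-4\alpha_k\gamma_k}\in(0,1]$, completing the square gives
\begin{equation}\label{eq:disc}
\zeta_k\mu_k-\alpha_k\mu_k^2-\gamma_k\zeta_k^2
=\alpha_k\Big[\Big(\frac{\sigma_k\zeta_k}{2\alpha_k}\Big)^2-\Big(\mu_k-\frac{\zeta_k}{2\alpha_k}\Big)^2\Big].
\end{equation}

\subsection{Stabilization and output agreement}

A network is \emph{stabilized} if every solution exists and is bounded on $[0,\infty)$ and satisfies $y(t)\to0$. It \emph{achieves output agreement} if every solution exists on $[0,\infty)$ and satisfies $\proj_{S^\perp}(y(t))\to0$. A state of an agent is \emph{asymptotically reachable from $\{0\}$} if it is the value at $t=0$ of a trajectory on $(-\infty,0]$ that tends to $0$ as $t\to-\infty$. Our positive results do not assume this property. Our counterexamples have it, so they also meet the reachability hypothesis of \citet{yue2025a}.

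\begin{problem}\label{pb}
For which digraphs and indices is every admissible network stabilized? For which does every admissible network achieve output agreement?
\end{problem}

\section{A passivity analysis of one directed edge}\label{sec:edge}

\subsection{The power delivered by an edge}

For $\sigma\in(0,1]$ and vectors $v,w$ in a real inner product space, define
\begin{equation}\label{eq:P}
P_\sigma(v,w)=\tfrac12\big(\sigma\|v\|\,\|v-w\|-\langle v,v-w\rangle\big),\qquad P=P_1 .
\end{equation}
We will see that $P_{\sigma_k}(y_i,y_j)/\alpha_k$ is the largest power that edge $k=(i,j)$ can deliver to agent $i$. The law of cosines gives
\begin{equation}\label{eq:cos}
4P_\sigma(v,w)=\|w\|^2-\big(\|v-w\|-\sigma\|v\|\big)^2-(1-\sigma^2)\|v\|^2 .
\end{equation}
By the Cauchy--Schwarz inequality, $P\ge0$. Also $P(v,0)=P(0,w)=0$. We compare $P$ with the following function of $a,b\ge0$, which is a scaled Huber function of $b$:
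\[
H(a,b)=\begin{cases}b^2/4,& b\le2a,\\ a(b-a),& b\ge2a.\end{cases}
\]

\begin{lemma}\label{lem:huber}
Let $a=\|v\|$ and $b=\|w\|$. Then $P(v,w)\le H(a,b)\le b^2/4$. If $\langle v,w\rangle=cab$ with $|c|<1$, then
\[
P(v,w)\ge\min\Big\{1-c^2,\ \frac{1+c}2\Big\}\,H(a,b).
\]
\end{lemma}

\begin{proof}
Put $\delta=\|v-w\|$. By \eqref{eq:cos}, $4P=b^2-(\delta-a)^2\le b^2$. If $b\ge2a$, then $\delta-a\ge b-2a\ge0$, so $4P\le b^2-(b-2a)^2=4a(b-a)\le b^2$. This proves the upper bounds.

For the lower bound we may assume $a,b>0$, and by homogeneity $a=1$. Then $\delta=\sqrt{1-2cb+b^2}\ge b-c$ and $2P=\delta-1+cb$. For $b\ge2$ this gives $2P\ge(1+c)(b-1)=(1+c)H$. For $0<b\le2$ we use $\delta^2-(1-cb)^2=(1-c^2)b^2$ to write
\[
\frac PH=\frac{2(1-c^2)}{\delta+1-cb}.
\]
The denominator is positive and convex in $b$, so on $[0,2]$ it is largest at an endpoint. The fraction equals $1-c^2$ at $b=0$ and is at least $(1+c)/2$ at $b=2$.
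\end{proof}

Two opposite edges cannot both deliver their maximal power. The trade-off is described by
\begin{equation}\label{eq:XY}
X(\tau)=\frac{(2\tau-1)^2}{4\tau(2-\tau)},\qquad
Y(\tau)=\frac{(2-\tau)^2}{4(2\tau-1)},\qquad \tfrac12<\tau<2 .
\end{equation}
Logarithmic differentiation gives
\begin{equation}\label{eq:XYder}
\frac{X'}X=\frac{2(\tau+1)}{\tau(2-\tau)(2\tau-1)},\qquad \frac{Y'}Y=-\tau\,\frac{X'}X .
\end{equation}
Hence $X$ increases from $0$ to $\infty$ and $Y$ decreases from $\infty$ to $0$. Moreover, $X(1)=Y(1)=1/4$.

\begin{lemma}\label{lem:pair}
\begin{enumerate}
\item[(i)] For all $v,w$ and $\nu\ge0$,
\[
P(v,w)+\nu P(w,v)\le\frac{(\|w\|+\nu\|v\|)^2}{4(1+\nu)}.
\]
\item[(ii)] For each $\tau\in(\frac12,2)$ there are nonzero $v,w\in\R^2$ with $P(v,w)=X(\tau)\|v\|^2$ and $P(w,v)=Y(\tau)\|w\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a=\|v\|$, $b=\|w\|$ and $z=(a+b-\|v-w\|)/2$. Factoring \eqref{eq:cos} gives $P(v,w)=z(b-z)$ and $P(w,v)=z(a-z)$. Maximizing $z(b+\nu a)-(1+\nu)z^2$ over $z\in\R$ proves (i).

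For (ii), put $p=\tau/(2-\tau)$ and $q=1/(2\tau-1)$. The lengths $a=1+q$, $b=1+p$ and $\|v-w\|=p+q$ satisfy the triangle inequalities, and they give $z=1$. Thus $P(v,w)/a^2=p/(1+q)^2=X(\tau)$ and $P(w,v)/b^2=q/(1+p)^2=Y(\tau)$.
\end{proof}

\subsection{Realizing periodic signals}

The next lemma turns an averaged passivity inequality into a time-invariant system.

\begin{lemma}\label{lem:real}
Let $e\in\R$, and let $\bar u,\bar y$ be smooth $2\pi$-periodic functions with $\int_0^{2\pi}(\bar u\bar y-e\bar y^2)\,dt\ge0$. There is a smooth system $\dot x=f(x,u)$, $y=h(x)$ of order at most three with the following properties.
\begin{enumerate}
\item[(i)] A positive definite quadratic form $Q$ satisfies $\dot Q\le uy-ey^2$.
\item[(ii)] The system has a $2\pi$-periodic trajectory with input $\bar u$ and output $\bar y$, whose initial state is asymptotically reachable from $\{0\}$.
\item[(iii)] If $e>0$, the origin is globally asymptotically stable for $u=0$.
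\end{enumerate}
If $e>0$ and $\bar u,\bar y\in\operatorname{span}\{\cos t,\sin t\}$, the system can be taken linear and of order at most two.
\end{lemma}

\begin{proof}
If $\bar y\equiv0$, take $\dot x=-x$, $y=0$ and the zero trajectory. Otherwise increase $e$ until the integral vanishes, which only strengthens (i). For a large constant $C$, the formula
\[
\bar r(t)^2=C-\bar y(t)^2+2\int_0^t(\bar u\bar y-e\bar y^2)
\]
defines a smooth periodic function $\bar r>1$. Set $\beta=(\bar u-e\bar y-\dot{\bar y})/\bar r$. Then
\begin{equation}\label{eq:orbit}
\dot{\bar y}=-e\bar y-\beta\bar r+\bar u,\qquad \dot{\bar r}=\beta\bar y .
\end{equation}
If $\beta\equiv0$, the system $\dot y=-ey+u$ has all the required properties. Assume $\beta\not\equiv0$.

Choose a smooth $\chi:\R\to[0,1]$ that is zero on $(-\infty,0]$, positive on $(0,\infty)$ and equal to one on $[1,\infty)$. For $z=(r\cos\theta,r\sin\theta)\in\R^2$, let $B(z)=\chi(r)\beta(\theta)z/r$, with $B(0)=0$. This map is smooth because all derivatives of $\chi$ vanish at zero. Let $J$ be the rotation by $\pi/2$, and consider the system with state $(y,z)$ and output $y$,
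\[
\dot y=-ey-B(z)^\top z+u,\qquad \dot z=Jz+B(z)y .
\]
The function $Q=(y^2+\|z\|^2)/2$ satisfies $\dot Q=uy-ey^2$. In polar coordinates,
\[
\dot y=-ey-\chi(r)\beta(\theta)r+u,\qquad \dot r=\chi(r)\beta(\theta)y,\qquad\dot\theta=1 .
\]
By \eqref{eq:orbit}, $(y,r,\theta)=(\bar y(t),\bar r(t),t)$ is a periodic trajectory with input $\bar u$.

To prove reachability, take a smooth function $\vartheta$ with $\vartheta(0)=1$ and $\vartheta=0$ on $(-\infty,-1]$. For $t\le0$ set
\[
\theta=t,\qquad y=\vartheta(t)\bar y(0)+(1-\vartheta(t))\chi(r)\beta(t),
\]
and solve $\dot r=\chi(r)\beta(t)y$ backward from $\bar r(0)$. The right-hand side is smooth and bounded and vanishes at $r=0$, so the solution exists and is positive for all $t\le0$. For $t\le-1$ we have $\dot r=\chi(r)^2\beta(t)^2$, so $r$ has a limit as $t\to-\infty$. The limit is zero, because $\int_{-\infty}^{-1}\beta^2=\infty$. Hence $y\to0$ as well. The equation for $\dot y$ defines the input that produces this trajectory.

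For (iii), a solution with $u\equiv0$ and $y\equiv0$ has constant $r$ and satisfies $\chi(r)\beta(\theta)r\equiv0$, which forces $r=0$. LaSalle's invariance principle now applies.

Finally, let $e>0$, $\bar u=\operatorname{Re}(\hat u\,\mathrm e^{\mathrm it})$ and $\bar y=\operatorname{Re}(\hat y\,\mathrm e^{\mathrm it})$ with $\hat y\ne0$. The hypothesis says that $Z=\hat u/\hat y$ has $\operatorname{Re}Z\ge e$. Choose $L,K>0$ with $L-K=\operatorname{Im}Z$. The system
\[
\dot q=y,\qquad L\dot y=-(\operatorname{Re}Z)\,y-Kq+u
\]
is controllable and asymptotically stable, and its transfer function equals $1/Z$ at $\mathrm i$. It satisfies (i) with $Q=(Ly^2+Kq^2)/2$.
\end{proof}

\section{Stabilization of network systems over digraphs}\label{sec:main}

\subsection{An exact condition}

For a family $v=(v_i)_{i\in\V}$ of vectors, define the surplus of node $i$ by
\[
F_i(v)=\varepsilon_i\|v_i\|^2-\sum_{k=(i,j)\in\E_i}\frac{P_{\sigma_k}(v_i,v_j)}{\alpha_k}.
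\]

\begin{definition}
A \emph{critical configuration} is a family of vectors $v_i\in\R^n$, not all zero, such that $F_i(v)\le0$ for every $i\in\V$.
\end{definition}

The surplus depends only on the Gram matrix $Z$ of the family. It is convex in $Z$, since $\|v_i\|\|v_i-v_j\|$ is the geometric mean of $Z_{ii}$ and $Z_{ii}-2Z_{ij}+Z_{jj}$. Finding a critical configuration is therefore a convex feasibility problem over $\{Z\succeq0,\ \operatorname{tr}Z=1\}$.

\begin{proposition}\label{prop:suff}
If there is no critical configuration, then every admissible network is stabilized.
\end{proposition}

\begin{proof}
By compactness and homogeneity, there is $m>0$ such that
\begin{equation}\label{eq:margin}
\max_iF_i(v)\ge m\sum_i\|v_i\|^2
\end{equation}
for all families in $\R^n$. Any $n$ vectors span a space of dimension at most $n$, so \eqref{eq:margin} holds in every real inner product space.

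Take a maximal solution and a time $T>0$ in its interval of existence. All norms and inner products below are those of $\mathcal L^2[0,T]$. Let $V_0$ be the sum of the initial storages. Integrating the controller inequality and using \eqref{eq:disc} gives
\begin{equation}\label{eq:mu}
\Big\|\mu_k-\frac{\zeta_k}{2\alpha_k}\Big\|\le\frac{\sigma_k}{2\alpha_k}\|\zeta_k\|+\sqrt{V_0/\alpha_k}.
\end{equation}
For $k=(i,j)$, the Cauchy--Schwarz inequality then yields
\[
-\langle\mu_k,y_i\rangle\le\frac{P_{\sigma_k}(y_i,y_j)}{\alpha_k}+\sqrt{V_0/\alpha_k}\,\|y_i\| .
\]
Integrating the agent inequality gives $\varepsilon_i\|y_i\|^2\le V_0-\sum_{k\in\E_i}\langle\mu_k,y_i\rangle$. Hence $F_i(y)\le V_0+c\sqrt{V_0}\,\|y\|$ for every $i$, where $c=\sum_k\alpha_k^{-1/2}$. By \eqref{eq:margin},
\[
m\|y\|^2\le V_0+c\sqrt{V_0}\,\|y\| .
\]
Thus $\|y\|\le C\sqrt{V_0}$, with $C$ depending only on the digraph and the indices. By \eqref{eq:coupling} and \eqref{eq:mu}, bounds of the same form hold for $\zeta$, $\mu$ and $u$.

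Integrating \eqref{eq:diss} once more bounds every storage at time $T$ by a constant times $V_0$, uniformly in $T$. Radial unboundedness shows that the solution is bounded, so it exists for all $t\ge0$. Then $u$ and $\dot y_i=\nabla h_i(x_i)^\top f_i(x_i,u_i)$ are bounded. Since $y\in\mathcal L^2[0,\infty)$, Barbalat's lemma \citep[Lemma~8.2]{khalil2002} gives $y(t)\to0$.
\end{proof}

We will repeatedly use $n$ unit vectors with all pairwise distances equal to a given $\delta\in(0,1]$. They exist in $\R^n$ because $\frac{\delta^2}2I+(1-\frac{\delta^2}2)\one\one^\top$ is positive definite. Any two distinct members satisfy
\begin{equation}\label{eq:equi}
P_\sigma(v_i,v_j)=\tfrac14\,\delta(2\sigma-\delta).
\end{equation}

\begin{proposition}\label{prop:nec}
Suppose that a critical configuration exists. Then some admissible network has a periodic solution whose output does not stay in $S$. Its components are smooth, have order at most three and have positive definite quadratic storages. The initial states of its agents are asymptotically reachable from $\{0\}$.

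In the output strictly passive case, if the configuration lies in a plane, then the components can be taken linear, asymptotically stable and of order at most two.
\end{proposition}

\begin{proof}
We first arrange that the $v_i$ are not all equal. If they are equal, then every term $P_{\sigma_k}(v_i,v_j)$ vanishes, so $\varepsilon_i\le0$ for all $i$. In that case \eqref{eq:equi}, with any $\delta\in(0,1]$ not exceeding any $\sigma_k$, provides a critical configuration of distinct vectors.

For $k=(i,j)$ define
\[
m_k=\frac1{2\alpha_k}\Big(v_i-v_j-\sigma_k\|v_i-v_j\|\frac{v_i}{\|v_i\|}\Big),
\]
where $v_i/\|v_i\|$ is read as zero if $v_i=0$. Then
\begin{equation}\label{eq:mk}
\Big\|m_k-\frac{v_i-v_j}{2\alpha_k}\Big\|\le\frac{\sigma_k\|v_i-v_j\|}{2\alpha_k},\qquad
-\langle m_k,v_i\rangle=\frac{P_{\sigma_k}(v_i,v_j)}{\alpha_k}.
\end{equation}
The map $\iota(a)=\sqrt2\sum_{l=1}^na_l\cos(lt)$ is a linear isometry from $\R^n$ into the smooth $2\pi$-periodic functions, equipped with the mean of the product as inner product. Set $\bar y_i=\iota(v_i)$ and $\bar\mu_k=\iota(m_k)$, and define $\bar\zeta_k$ and $\bar u_i$ by \eqref{eq:coupling}. By \eqref{eq:mk}, \eqref{eq:disc} and $F_i(v)\le0$, both supply rates in \eqref{eq:diss} have nonnegative mean along these signals.

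Lemma~\ref{lem:real}, applied to $(\bar u_i,\bar y_i)$ with $e=\varepsilon_i$, gives the agents. For the controllers, write
\[
\mu_k=\frac{1-\sigma_k}{2\alpha_k}\zeta_k+\tilde\mu_k .
\]
By \eqref{eq:disc}, the supply rate becomes $\sigma_k\zeta_k\tilde\mu_k-\alpha_k\tilde\mu_k^2$. We realize $\zeta_k\mapsto\tilde\mu_k$ by Lemma~\ref{lem:real} with $e=\alpha_k/\sigma_k$ and multiply its storage by $\sigma_k$.

The resulting network is admissible. The periodic trajectories of its components satisfy \eqref{eq:coupling}, so together they form a solution. Some difference $\bar y_i-\bar y_j=\iota(v_i-v_j)$ is not identically zero.

For the last statement, identify the plane with $\mathbb C$ and use $\iota(a)=\sqrt2\operatorname{Re}(a\,\mathrm e^{\mathrm it})$ instead. Here $\sigma_k=1$, and the linear part of Lemma~\ref{lem:real} applies to all components.
\end{proof}

We can now answer Problem~\ref{pb}.

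\begin{theorem}\label{thm:exact}
Let $\G$ be any digraph, with indices as in Definition~\ref{def:adm}. The following statements are equivalent.
\begin{enumerate}
\item[(i)] There is no critical configuration.
\item[(ii)] Every admissible network is stabilized.
\item[(iii)] Every admissible network achieves output agreement.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:suff} shows that (i) implies (ii), and (ii) clearly implies (iii). A periodic output that leaves $S$ does not converge to $S$, so Proposition~\ref{prop:nec} shows that (iii) implies (i).
\end{proof}

\begin{corollary}\label{cor:spectral}
\begin{enumerate}
\item[(i)] Suppose that $\hat\varepsilon_i=\varepsilon_i+\sum_{k\in\E_i}\gamma_k>0$ for all $i$. Let $\Gamma_{ij}=1/(4\alpha_k\hat\varepsilon_i)$ for $k=(i,j)\in\E$, and $\Gamma_{ij}=0$ otherwise. If $\rho(\Gamma)<1$, then every admissible network is stabilized.
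\item[(ii)] Suppose that all out-degrees equal $d\ge1$ and that the indices have common values $\varepsilon,\alpha,\gamma$. Then every admissible network is stabilized if and only if $\alpha(\varepsilon+d\gamma)>d/4$.
\item[(iii)] If $\varepsilon_i\le0$ for all $i$, then some admissible network fails to achieve output agreement.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $(1-\sigma_k^2)/(4\alpha_k)=\gamma_k$, identity \eqref{eq:cos} gives
\begin{equation}\label{eq:Fspec}
F_i(v)=\hat\varepsilon_i\|v_i\|^2-\sum_{k=(i,j)\in\E_i}\frac{\|v_j\|^2-(\|v_i-v_j\|-\sigma_k\|v_i\|)^2}{4\alpha_k}.
\end{equation}
For a critical configuration, the vector $\xi_i=\|v_i\|^2$ therefore satisfies $\Gamma\xi\ge\xi$, so $\rho(\Gamma)\ge1$. This proves (i) and the sufficiency in (ii). If $\alpha(\varepsilon+d\gamma)\le d/4$, then unit vectors with pairwise distances $\sigma=\sqrt{1-4\alpha\gamma}$ are critical by \eqref{eq:Fspec}. For (iii), any family of equal nonzero vectors is critical.
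\end{proof}

Theorem~\ref{thm:exact} settles the question of \citet{yue2025b} for conditions that involve only the digraph and the indices of Definition~\ref{def:adm}. It also shows a limit of such conditions: they guarantee agreement only when they force the agreement value to be zero. The restriction $4\alpha_k\gamma_k<1$ matters here. The boundary $4\alpha_k\gamma_k=1$ corresponds to linear static coupling, under which passive agents can synchronize at nonzero values \citep{chopra2006}.

\subsection{The threshold of a digraph}

From now on we consider the output strictly passive case. For a nonnegative $n\times n$ matrix $A=(a_{ij})$ with zero diagonal, define
\begin{align}
\kappa(A)&=\max\Big\{c\ge0:\ \exists\,v\in(\R^n)^n\setminus\{0\},\ \ c\|v_i\|^2\le\sum_ja_{ij}P(v_i,v_j)\ \ \forall i\Big\},\label{eq:kappa}\\
\lambda(A)&=\max\Big\{c\ge0:\ \exists\,r\in\R^n_{\ge0}\setminus\{0\},\ \ c\,r_i^2\le\sum_ja_{ij}H(r_i,r_j)\ \ \forall i\Big\}.\notag
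\end{align}
Both maxima exist by homogeneity and compactness. We write $\kappa(\G)$ and $\lambda(\G)$ when $A$ is the adjacency matrix of $\G$.

Let $a_{ij}=1/(\varepsilon_i\alpha_k)$ for $k=(i,j)\in\E$, and $a_{ij}=0$ otherwise. Theorem~\ref{thm:exact} says that all admissible networks are stabilized exactly when $\kappa(A)<1$. For common indices, this is the condition
\begin{equation}\label{eq:threshold}
\alpha\varepsilon>\kappa(\G).
\end{equation}
Corollary~\ref{cor:spectral}(ii) gives $\kappa(\G)=d/4$ when all out-degrees equal $d$. A second family can also be solved exactly.

\begin{proposition}\label{prop:bireg}
Let $\G$ be bidirected and bipartite, with out-degree $p\ge1$ at every node of one part and $q\ge1$ at every node of the other. Then $\kappa(\G)=pX(\tau)$, where $\tau\in(\frac12,2)$ is the unique solution of $pX(\tau)=qY(\tau)$.
\end{proposition}

\begin{proof}
Call the two parts $U$ and $U'$. Placing the vectors $v$ and $w$ of Lemma~\ref{lem:pair}(ii) on $U$ and $U'$, respectively, gives $\kappa(\G)\ge pX$.

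For the converse, let $\nu=(2\tau-1)/(2-\tau)$. Then
\[
\frac{\nu^2}X+\frac1{\nu Y}=\frac{4\tau}{2-\tau}+\frac4{2-\tau}=4(1+\nu).
\]
Lemma~\ref{lem:pair}(i) and the Cauchy--Schwarz inequality give
\[
P(v,w)+\nu P(w,v)\le X\|v\|^2+\nu Y\|w\|^2\qquad\text{for all }v,w.
\]
Add the inequalities in \eqref{eq:kappa} with weight $1$ on $U$ and weight $\nu$ on $U'$. Writing $N=\sum_{i\in U}\|v_i\|^2$ and $N'=\sum_{i\in U'}\|v_i\|^2$, we get $c(N+\nu N')\le pXN+\nu qYN'$. Hence $c\le pX$.
\end{proof}

In general, the angles between the vectors can be removed from the problem at a small cost.

\begin{theorem}\label{thm:scalar}
In the output strictly passive case, let $a_{ij}=1/(\varepsilon_i\alpha_k)$ on the edges and $a_{ij}=0$ elsewhere.
\begin{enumerate}
\item[(i)] We have
\[
\tfrac34\lambda(A)\le\kappa(A)\le\lambda(A)\le\tfrac14\rho(A).
\]
None of the constants can be improved, even for common indices on bidirected connected digraphs.
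\item[(ii)] If $\lambda(A)\ge6$, and in particular if $\kappa(A)\ge6$, then some admissible network of asymptotically stable linear time-invariant components of order at most two fails to achieve output agreement.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Taking $r_i=\|v_i\|$ and using $P\le H$ gives $\kappa\le\lambda$. The bound $H(a,b)\le b^2/4$ gives $\lambda\le\rho(A)/4$. Now let $r$ attain $\lambda$, and set $v_i=r_ie_i$, where the $e_i$ are unit vectors with pairwise inner products $1/2$. Lemma~\ref{lem:huber} with $c=1/2$ gives $P(v_i,v_j)\ge\frac34H(r_i,r_j)$, so $\kappa\ge\frac34\lambda$.

The last two inequalities are equalities for common indices on out-regular digraphs. For the first, let $\G$ be the bidirected star with $p\ge32$ leaves, and put $b=(p/4)^{1/3}\ge2$. Choosing $r=b$ at the center and $r=1$ at the leaves shows that $\lambda(\G)\ge b-1$. Proposition~\ref{prop:bireg} with $q=1$ gives
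\[
\kappa(\G)^3=pXY^2=\frac{p(2-\tau)^3}{64\tau}\le\frac{27p}{256}=\Big(\frac{3b}4\Big)^3 .
\]
Hence $\kappa(\G)/\lambda(\G)\to3/4$ as $p\to\infty$.

(ii) We use the coloring argument of \citet{girao2017} and \citet{knox2018}, with weights. Let $r$ attain $\lambda=\lambda(A)$. For $r_i>0$, put
\[
w_i=\sum_ja_{ij}H(r_i,r_j)\ge\lambda r_i^2>0,\qquad p_{ij}=\frac{a_{ij}H(r_i,r_j)}{w_i}.
\]
Since $H(a,0)=0$, the matrix $(p_{ij})$ is stochastic on the support of $r$. Let $C$ be a closed communicating class, with stationary distribution $\pi>0$. Color $C$ with three colors so as to minimize the sum of $\pi_ip_{ij}$ over pairs of equal color.

The total weight at node $i$ is $\sum_{j\in C}(\pi_ip_{ij}+\pi_jp_{ji})=2\pi_i$. At most a third of it joins $i$ to its own color, since otherwise recoloring $i$ would lower the sum. Therefore the numbers $p_{ij}$ with $j$ colored differently from $i$ add up to at least $1/3$.

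For $i\in C$, let $v_i\in\R^2$ have length $r_i$ and argument $0^\circ$, $45^\circ$ or $90^\circ$ according to its color. Put $v_i=0$ outside $C$. For nodes of different colors, Lemma~\ref{lem:huber} gives $P(v_i,v_j)\ge\frac12H(r_i,r_j)$. As $P\ge0$,
\[
\sum_ja_{ij}P(v_i,v_j)\ge\frac{w_i}6\ge\frac\lambda6r_i^2\ge\|v_i\|^2\qquad(i\in C).
\]
This is a planar critical configuration, and Proposition~\ref{prop:nec} applies.
\end{proof}

The spectral radius of an adjacency matrix is at most $\max(D_o)$, so $\alpha\varepsilon>\max(D_o)/4$ suffices on every digraph. Complete digraphs show that no weaker condition in terms of $\max(D_o)$ alone is possible, even among balanced digraphs. Part (ii) shows that restricting to linear components changes the threshold by at most a constant factor. For general interconnections the corresponding gap is unbounded \citep{treil2000}.

\subsection{Sparse digraphs}

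For integers $1\le d\le\Delta/2$, let $\mathcal C(d,\Delta)$ be the class of digraphs whose underlying graph has maximal degree at most $\Delta$ and admits an orientation with all out-degrees at most $d$. This auxiliary orientation is unrelated to the directions of the edges of $\G$. Forests admit $d=1$, and planar graphs admit $d=3$ \citep{chrobak1991}.

\citet{hayes2006} proved that the spectral radius on this class is at most $2\sqrt{d(\Delta-d)}$. We prove the analogous extremal result for $\kappa$, and the exponent changes. The key step is an edge inequality with non-quadratic weights. Put
\[
R(\tau)=\frac{2\tau-1}{\tau(2-\tau)} .
\]
Direct computation gives
\begin{equation}\label{eq:R}
\frac X{\tau Y}=\tau R^3,\qquad R-1=\frac{\tau^2-1}{\tau(2-\tau)},\qquad R-\tau^2=\frac{(\tau-1)^3(\tau+1)}{\tau(2-\tau)} .
\end{equation}

\begin{lemma}\label{lem:tangent}
For every $\tau\in[1,2)$ there is $s\in[3,\frac72]$ such that, for all vectors $v,w$,
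\begin{equation}\label{eq:tangent}
\|v\|^{s-2}P(v,w)+\|w\|^{s-2}P(w,v)\le X(\tau)\|v\|^s+Y(\tau)\|w\|^s .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:R}, $R\ge\tau^2\ge1$. So there is $s\in[3,\frac72]$ with $R^{s-3}=\tau$; for $\tau=1$ take $s=3$. Put $\omega=R^s=\tau R^3=X/(\tau Y)$.

The left side of \eqref{eq:tangent} vanishes if $v=0$ or $w=0$. Otherwise normalize $\|v\|=1$ and write $b=\|w\|$. Lemma~\ref{lem:pair}(i) with $\nu=b^{s-2}$ bounds the left side by $g(b^s)$, where $g:(0,\infty)\to(0,\infty)$ is defined by
\[
g(b^s)=\frac{b^2(1+b^{s-3})^2}{4(1+b^{s-2})}.
\]
It suffices to prove that $g$ is concave and that its tangent line at $\omega$ is $x\mapsto X+Yx$.

Let $L(z)=\log g(\mathrm e^z)$, and put
\[
b=\mathrm e^{z/s},\qquad p=\frac{b^{s-3}}{1+b^{s-3}},\qquad q=\frac{b^{s-2}}{1+b^{s-2}} .
\]
Then
\begin{align*}
\ell:=sL'&=2+2(s-3)p-(s-2)q,\\
s^2L''&=2(s-3)^2p(1-p)-(s-2)^2q(1-q)\le\tfrac18 .
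\end{align*}
Since $p,q\in(0,1)$, both $\ell$ and $s-\ell$ are at least $4-s\ge\frac12$. The sign of $g''$ is that of
\[
s^2\big(L''+(L')^2-L'\big)=s^2L''-\ell(s-\ell)\le\tfrac18-\tfrac14<0 .
\]
Thus $g$ is concave.

At $b=R$ we have $b^{s-3}=\tau$ and $b^{s-2}=(2\tau-1)/(2-\tau)$. Hence $p=\tau/(1+\tau)$ and $q=(2\tau-1)/(1+\tau)$, which gives $L'=1/(1+\tau)$. Using $X=R^2\tau(2-\tau)/4$, we obtain
\[
g(\omega)=\frac{R^2(1+\tau)(2-\tau)}4=\frac{1+\tau}\tau X,\qquad
g'(\omega)=\frac{g(\omega)}{(1+\tau)\omega}=Y .
\]
Finally, $g(\omega)-\omega Y=X$, as required.
\end{proof}

\begin{theorem}\label{thm:sparse}
Let $1\le d\le\Delta/2$ be integers, put $\bar d=\Delta-d$, and define
\[
\kappa^\star(d,\Delta)=\min_{1/2<\tau<2}\big[\,dX(\tau)+\bar d\,Y(\tau)\big].
\]
Then $\sup_{\G\in\mathcal C(d,\Delta)}\kappa(\G)=\kappa^\star(d,\Delta)$. More precisely, the following hold for common indices $\varepsilon,\alpha>0$ and $\gamma=0$.
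\begin{enumerate}
\item[(i)] If $\alpha\varepsilon>\kappa^\star$, then every admissible network on every $\G\in\mathcal C(d,\Delta)$ is stabilized.
\item[(ii)] If $\alpha\varepsilon<\kappa^\star$, then some connected bidirected $\G\in\mathcal C(d,\Delta)$ carries an admissible linear network that fails to achieve output agreement. For $d=1$, its underlying graph can be taken to be a tree.
\end{enumerate}
Moreover,
\begin{equation}\label{eq:cube}
\tfrac12\,(d^2\bar d)^{1/3}\le\kappa^\star(d,\Delta)<\tfrac9{16}\,(4d^2\bar d)^{1/3}.
\end{equation}
The lower bound is attained for $\Delta=2d$, and the ratio of $\kappa^\star$ to the upper bound tends to one as $\Delta/d\to\infty$.
\end{theorem}

\begin{proof}
The function $dX+\bar dY$ tends to infinity at both endpoints, so it has an interior minimizer $\tau$. By \eqref{eq:XYder} and \eqref{eq:R},
\begin{equation}\label{eq:stat}
dX=\tau\bar dY,\qquad\text{that is,}\qquad \tau R^3=\bar d/d\ge1 .
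\end{equation}
For $\tau<1$ we would have $R<1$. Hence $\tau\ge1$, and $X\ge Y$ at the minimizer.

\emph{Upper bound.} Let $\G\in\mathcal C(d,\Delta)$, let $v$ attain $\kappa(\G)$, and take $s$ from Lemma~\ref{lem:tangent}. Since $P\ge0$, the inequalities in \eqref{eq:kappa} remain true when the sums run over all neighbors in the underlying graph. Multiply the $i$th inequality by $\|v_i\|^{s-2}$ and add. To each edge $i\to j$ of the auxiliary orientation, apply \eqref{eq:tangent} with $(v,w)=(v_i,v_j)$. This gives
\[
\kappa(\G)\sum_i\|v_i\|^s\le\sum_i\big(d_i^+X+d_i^-Y\big)\|v_i\|^s,
\]
where $d_i^+$ and $d_i^-$ are the out-degree and in-degree in that orientation. We have $d_i^+\le d$, $d_i^++d_i^-\le\Delta$ and $X\ge Y$. Each coefficient is therefore at most $dX+\bar dY=\kappa^\star$. So $\kappa(\G)\le\kappa^\star$, and (i) follows from \eqref{eq:threshold}.

\emph{Lower bound.} Fix $0<c<\kappa^\star$, and define $\tau_0$ by $\bar dY(\tau_0)=c$. As long as $dX(\tau_l)<c$, define $\tau_{l+1}$ by
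\[
dX(\tau_l)+\bar dY(\tau_{l+1})=c .
\]
This is possible because $Y$ takes every positive value. Since $dX(\tau_l)+\bar dY(\tau_l)\ge\kappa^\star$, the positive number $\bar dY(\tau_l)$ drops by at least $\kappa^\star-c$ at each step. The recursion thus stops at some $\tau_{N-1}$, $N\ge1$, with $dX(\tau_{N-1})\ge c$.

By rotating and scaling the pairs of Lemma~\ref{lem:pair}(ii), we can choose nonzero $w_0,\dots,w_N\in\R^2$ such that
\[
P(w_{l+1},w_l)=X(\tau_l)\|w_{l+1}\|^2,\qquad P(w_l,w_{l+1})=Y(\tau_l)\|w_l\|^2\qquad(0\le l<N).
\]
Take disjoint layers of words, $\V_l=\{1,\dots,d\}^{N-l}\times\{1,\dots,\bar d\}^l$ for $0\le l\le N$. Join a word of $\V_l$ and a word of $\V_{l+1}$, in both directions, if they agree outside position $N-l$. Each node of $\V_{l+1}$ has $d$ neighbors in $\V_l$, and each node of $\V_l$ has $\bar d$ neighbors in $\V_{l+1}$.

Orienting the edges toward $\V_0$ shows that this digraph belongs to $\mathcal C(d,\Delta)$. It is connected, because every node has a path to $\V_0$ and every node of $\V_0$ has a path to every node of $\V_N$. For $d=1$ its underlying graph is a tree.

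Assign $w_l$ to all nodes of $\V_l$. The recursion says precisely that the inequalities in \eqref{eq:kappa} hold with the constant $c$. Hence the supremum is at least $\kappa^\star$. For $c=\alpha\varepsilon$ we have a planar critical configuration, so Proposition~\ref{prop:nec} proves (ii).

\emph{Size of $\kappa^\star$.} By \eqref{eq:stat}, $\kappa^\star=dX(1+\tau)/\tau$ and
\[
(dX)^3=\tau d^2\bar d\,X^2Y=d^2\bar d\,\frac{(2\tau-1)^3}{64\tau}.
\]
Therefore
\[
\kappa^\star=(d^2\bar d)^{1/3}\,\frac{(1+\tau)(2\tau-1)}{4\tau^{4/3}} .
\]
The derivative of the last factor is $(4\tau^2-\tau+4)/(12\tau^{7/3})>0$. The factor equals $\frac12$ at $\tau=1$ and $\frac9{16}4^{1/3}$ at $\tau=2$, which proves \eqref{eq:cube}. By \eqref{eq:stat}, $\tau=1$ when $\Delta=2d$, and $\tau\to2$ as $\Delta/d\to\infty$.
\end{proof}

In particular, $\alpha\varepsilon\ge0.9\,(\Delta-1)^{1/3}$ suffices on forests of maximal degree $\Delta\ge2$. On planar graphs of maximal degree $\Delta\ge6$, it suffices that $\alpha\varepsilon\ge1.86\,(\Delta-3)^{1/3}$. The mechanism is visible in Lemma~\ref{lem:huber}. When a neighbor has a much larger signal, the power that it can deliver grows only linearly in that signal, whereas the spectral test charges for its square.

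These results have limitations. They describe the worst case over all components with given indices, and a particular network may be stable far below the threshold. Outside the families treated above, the exact value of $\kappa$ still requires a convex computation. We do not claim that the constant $6$ in Theorem~\ref{thm:scalar} is optimal.

\section{Case study: A neural network}\label{sec:case}

We return to the five neurons of \citet{yue2025a}, with $\dot x_i=-a_ix_i+u_i$, $y_i=\tanh x_i$ and $a=(1.66,\,3.22,\,4.62,\,1.5,\,2.56)$. The edges are
\[
(1,4),\ (1,5),\ (4,2),\ (5,2),\ (2,1),\ (2,3),\ (3,1).
\]
The storage $\log\cosh x_i$ shows that one can take $\varepsilon_i=a_i$. The controllers $\mu_k=b\zeta_k$ and $\mu_k=b\max(\zeta_k,0)$ satisfy $\zeta_k\mu_k=\mu_k^2/b$, so their index is $1/b$, rather than the value $b$ used in that paper. With this index, \eqref{eq:YZ} covers $b\le3/4$, which does not include the value $b=4/3$ simulated there.

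Let $g_i=b/(4a_i)$. Every cycle passes through node $1$, so the matrix of Corollary~\ref{cor:spectral} satisfies
\[
\det(I-\Gamma)=1-g_1g_2(g_4+g_5)(1+g_3).
\]
Hence $\rho(\Gamma)<1$ exactly when $b<b^\star\approx6.23$. In this range the network is stabilized by all admissible controllers of index $1/b$, static or dynamic.

No larger range can be certified from these indices. At $b=b^\star$, the Perron vector of $\Gamma$ is $\xi\approx(1,\,0.647,\,0.337,\,0.672,\,0.394)$. By \eqref{eq:Fspec}, vectors with $\|v_i\|^2=\xi_i$ are critical if $\|v_i-v_j\|=\|v_i\|$ on every edge $(i,j)$. This prescribes the angle $\arccos\big(\frac12\sqrt{\xi_j/\xi_i}\big)$ between $v_i$ and $v_j$. The underlying graph consists of three triangles that share the edge $\{1,2\}$, and the prescribed angles on them are approximately
\[
(51.6^\circ,68.8^\circ,30.6^\circ),\qquad(51.6^\circ,60.6^\circ,65.8^\circ),\qquad(51.6^\circ,50.1^\circ,71.7^\circ).
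\]
Each triple satisfies the spherical triangle inequalities with a margin of more than $10^\circ$, so the vectors exist in $\R^3$. By Theorem~\ref{thm:exact}, some network with the same indices fails to achieve agreement at $b=b^\star$.

The gain is larger on digraphs with hubs. For the bidirected star with $1000$ leaves, \eqref{eq:YZ} requires $\alpha\varepsilon\ge1000$, and the spectral test requires $\alpha\varepsilon>\sqrt{1000}/4\approx7.91$. Proposition~\ref{prop:bireg} gives the exact threshold $\kappa\approx4.37$.

\section{Concluding remarks}\label{sec:conclusion}

For agents without feedthrough and radially unbounded storages, we have characterized the passivity indices that guarantee stabilization, or equivalently output agreement, on an arbitrary digraph. In the output strictly passive case the threshold is a quarter of the degree on out-regular digraphs. It is always within a factor $4/3$ of a scalar nonlinear eigenvalue, and its worst case on sparse digraphs follows a cube-root law. Two questions remain. One is the exact threshold for linear time-invariant components. The other is which information beyond the indices is needed to certify agreement at nonzero values under dynamic directed coupling.

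\end{document}
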